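# Iteration counts for the Kallio–Porteus reduced gradient method on nondegenerate linear programs

Claude

*Autonomous unpublished manuscript*

Kallio and Porteus proved that a class of feasible direction methods, which includes a version of the reduced gradient method, is finite on nondegenerate linear programs having an optimal solution. We ask how the number of iterations on such programs grows with the binary length $L$ of the input. Let there be $m$ equations and $n$ variables, and let $k=\min(m,n-m)$. Their reduced gradient method stops within $n\cdot O(n^{k+2}L)^k$ iterations, so it runs in polynomial time for each fixed $k$. For fixed $m$ and $n$ with $k\ge6$, it can need $\Omega(L^{\lfloor k/6\rfloor})$ iterations. Both bounds hold for both of the rules they propose for the entering variable. For the class as a whole, the worst case is $2^{\Theta(L)}$ with only two equations and six variables. If the entering variable may be chosen arbitrarily, the reduced gradient method need not stop.

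*Key words:* Linear Programming, Reduced Gradient Method, Iteration Bounds, Fixed Dimension, Deformed Products.

## 1. Introduction

We study the linear program
$$\text{maximize } cx\quad\text{subject to } Ax=b,\quad x\ge0, \tag{LP}$$
where $A\in\mathbf R^{m\times n}$ has rank $m$ and $1\le m<n$. Throughout, (LP) has an optimal solution and is *nondegenerate*: $B^{-1}b$ has no zero component for any basis $B$. Put $d=n-m$ and $k=\min(m,d)$. For rational data, $L$ is the binary length of $A$, $b$, $c$ and the initial feasible solution.

On such a program the simplex method never repeats a basis, so it takes at most $\binom nm$ iterations however long the data are. The methods of Kallio and Porteus [6] allow positive nonbasic variables, and they can return to a basis with a different feasible solution. They are proved finite in [6] by a limiting argument that gives no count. How long can a run be when $m$ and $n$ are fixed and only the numbers in the data grow?

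For the reduced gradient method the worst case is $L^{\Theta(k)}$ (for $k\ge6$). The count is polynomial in $L$ (Theorem 7), but the degree of the polynomial must grow linearly with $k$ (Theorem 10 and Corollary 11). The polynomial bound holds for every method of the class whose directions satisfy one further condition, given in Section 3. Two appendices show what happens otherwise. Without the condition, the count can be exponential in $L$ on programs of fixed size. Without a rule for the entering variable, it can be infinite. The second example settles the question, left open in [6, Section 6], of whether such a rule is needed.

## 2. Preliminaries

We follow the notation of [6]. The set of basic variables is $\beta$, and $\alpha$ is the set of variables currently at zero. For nonbasic $j$, let $z^j$ be the solution of $Az=0$ that equals $1$ at $j$ and $0$ at the other nonbasic variables. The *reduced cost* of $j$ is $r_j=cz^j$. Let $v_\beta$ be the objective value of the basic solution of $\beta$, feasible or not. If $Ax=b$, then
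$$x_l=(B^{-1}b)_l+\sum_{j\notin\beta}z^j_lx_j\quad(l\in\beta),\qquad cx=v_\beta+\sum_{j\notin\beta}r_jx_j. \tag{1}$$

A method of the class specifies finite sets $W(\alpha,\beta)$ of nonzero directions $w=(w_j)_{j\notin\beta}$, subject to two conditions.

1\*. Each $w\in W(\alpha,\beta)$ has $w_j\ge0$ for $j\in\alpha$, and $r_jw_j>0$ whenever $w_j\ne0$.

2\*. $W(\alpha,\beta)$ is empty only if no nonzero $w$ has these properties.

It proceeds as follows.

1°. Take any feasible $x$, any $\beta$, and any ordered list of the nonbasic variables.

2°. Choose $w\in W(\alpha,\beta)$, and stop if there is none.

3°. Replace $x$ by $x+\theta\sum_jw_jz^j$, with $\theta$ as large as feasibility permits.

4°. If a previously positive nonbasic variable has reached zero, keep $\beta$. Otherwise let a basic variable $l$ with $x_l=0$ leave, and let a *candidate* enter, that is, a nonbasic $e$ with $x_e>0$ and $z^e_l\neq0$. Put $l$ at the end of the list. Return to 2°.

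Under the *chronological rule*, which defines the class in [6], the first candidate in the list enters. Under the *largest value rule*, suggested in [6, Section 6], a candidate of largest value enters. Except in Appendix B, one of these two rules is used.

We take three facts from [6, Lemmas 3, 4 and 7]. A method stops only at an optimal solution. A candidate always exists. At most $d$ consecutive iterations pass without a basis change.

Let $H\ge n$ be a number such that the initial objective value is within $H$ of the optimal value and, for every basis,
$$|z^j_i|\le H,\qquad |(B^{-1}b)_i|\ge 1/H,\qquad r_j=0\ \text{ or }\ |r_j|\ge1/H. \tag{2}$$
For rational data, Cramer's rule allows $\log H=O(L)$. Finally, put $Q=\binom nm\le n^k$.

## 3. The graded directions

The *reduced gradient method* [10] takes $w_j=0$ if $j\in\alpha$ and $r_j\le0$, and $w_j=r_j$ otherwise. (We take the sign in the first case of [6, eq. (6)] to be the one that 1\* requires.) For the upper bound we need only the following property, with a constant $\gamma\in(0,1]$.

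3\*. For every direction $w$ and all nonbasic $i,j$: if $x_i>0$ and $|r_i|>|r_j|$, then $|w_i|\ge\gamma|w_j|$.

We call such directions *graded*. The reduced gradient is graded with $\gamma=1$. So is the direction that replaces each of its components by its sign, and so is the one that retains only a component of largest absolute value.

**Lemma 1.** *Let $G$ be a set of nonbasic variables, let $w$ satisfy 1\*, and put $\|w\|_G=\max_{j\in G}|w_j|$. Then $\sum_{j\in G}r_jw_j\ge\|w\|_G/H$. If 3\* holds, then also*
$$\sum_{j\in G}r_jw_j\ge\gamma|r_i|\,\|w\|_G\qquad\text{for each } i\in G\text{ with }x_i>0 .$$

**Proof.** All terms of the sum are nonnegative. We may assume that $|w_j|=\|w\|_G>0$ for some $j\in G$. The term $j$ alone gives the first inequality, by (2). It also gives the second if $|r_i|\le|r_j|$. If $|r_i|>|r_j|$, the term $i$ gives the second, by 3\*. ∎

## 4. Proof of the upper bounds

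A *stretch* is a finite sequence of consecutive iterations. For a stretch $I$, let $P(I)$ be the set of variables that are basic throughout $I$, including after its last iteration. Let $F(I)$ be the set of variables outside $P(I)$ whose columns lie in the span of the columns of $P(I)$. The *rank* of $I$ is
$$\min\{m-|P(I)|,\ d-|F(I)|\}\le k .$$
A substretch $J$ of $I$ is *full* if $F(J)=F(I)$.

**Lemma 2.** (a) *Each $j\in F(I)$ is nonbasic throughout $I$. Its vector $z^j$ is the same for all bases of $I$ and vanishes outside $P(I)\cup\{j\}$.*

(b) *A substretch of $I$ that is not full has smaller rank than $I$.*

(c) *A stretch of rank zero contains no basis change.*

**Proof.** Part (a) follows by expressing column $j$ through the columns of $P(I)$, which belong to every basis of $I$.

For (b), we have $P(J)\supseteq P(I)$ and hence, by (a), $F(J)\supseteq F(I)$. Since $P$ determines $F$, the first inclusion is strict whenever the second is.

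For (c), a leaving variable is a basic variable outside $P(I)$, and an entering variable is a nonbasic variable outside $F(I)$. A basis change therefore makes both terms of the minimum positive. ∎

Fix a stretch $I$. Write $F=F(I)$, and let $G$ be the current set of nonbasic variables outside $F$. The *length* of an iteration of $I$ is $\theta\|w\|_G$.

**Lemma 3.** *If $j\notin F$ is nonbasic and positive throughout a full substretch $J$, then $j$ is a candidate at some basis change of $J$.*

**Proof.** Otherwise $z^j_l=0$ for every leaving variable $l$ of $J$. Such a basis change does not alter $z^j$. Hence one vector $z^j$ is supported in $\beta\cup\{j\}$ for every basis $\beta$ of $J$, and so in $P(J)\cup\{j\}$. This gives $j\in F(J)=F$, a contradiction. ∎

**Lemma 4.** *Let $t_0$ be the start of an iteration of $I$. Let $t$ be the start of a later iteration of $I$, or the end of its step 3°. Suppose that $d$ disjoint full substretches lie between $t_0$ and $t$, and let $S$ be the total length travelled between them. Then $x_j\le2S$ at $t$, for every $j\in G$.*

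**Remark.** The values of the nonbasic variables outside $F$ are thus controlled by recent movement alone. This is the only place where the rule for the entering variable is used.

**Proof.** Call a variable *old* as long as it has been nonbasic without interruption since $t_0$. A variable of $G$ that is not old left the basis at value zero after $t_0$. Up to $t$, its value is therefore at most $S$.

Suppose that $j\in G$ has $x_j>2S$ at $t$. Then $j$ is old at $t$, and $x_j>S$ throughout. By Lemma 3, each of the $d$ full substretches contains a basis change at which $j$ is a candidate. The variable $e$ entering there differs from $j$.

We claim that $e$ is old. Under the chronological rule, it precedes the old variable $j$ in the list, and all variables that are not old come after $j$. Under the largest value rule, $e\notin F$ and $x_e\ge x_j>S$.

So $d$ distinct old variables other than $j$ enter the basis. But there were only $d$ nonbasic variables at $t_0$, and $j$ was one of them. ∎

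By Lemma 2(a), $r_j$ is constant during $I$ for $j\in F$. Hence
$$y:=cx-\sum_{j\in F}r_jx_j=v_\beta+\sum_{j\in G}r_jx_j \tag{3}$$
is one linear function of $x$ for the whole stretch. An iteration increases $y$ by $\theta\sum_{j\in G}r_jw_j\ge0$, which is at most the increase in $cx$. The total increase in $y$ is therefore at most $H$.

Define a *block* to be a concatenation of $d+1$ full substretches, each containing a basis change. Suppose that $I$ begins with $E$ consecutive blocks, of lengths $\lambda_1,\dots,\lambda_E$.

**Lemma 5.** *Each $\lambda_i\ge1/(2dH^2)$, and $\sum_i\lambda_i\le H^2$. In particular, $E+1\le3dH^4$.*

**Proof.** Consider the last basis change of block $i$, just before it is made. Lemma 4 gives $x_j\le2\lambda_i$ on $G$. The leaving variable $l$ is outside $P(I)$, so $z_l^j=0$ for $j\in F$. By (1),
$$0=x_l=(B^{-1}b)_l+\sum_{j\in G}z_l^jx_j ,$$
and (2) yields $1/H\le2dH\lambda_i$. By Lemma 1, an iteration of length $\delta$ increases $y$ by at least $\delta/H$. This bounds the sum. ∎

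**Lemma 6.** *If 3\* holds, then $E+1\le27\,dQ\gamma^{-1}\log_2H$.*

**Remark.** The proof shows that, on average, a block changes the distance from $y$ to the nearest value $v_\beta$ by a definite factor. There are at most $Q$ such values.

**Proof.** We may assume $E\ge2$. Define
$$\varphi(u)=\max\{H^{-3},\ \min_\beta|u-v_\beta|\}.$$
Take an iteration in block $i\ge2$. Let $\delta$ be its length, $y$ the value of (3) at its start, and $\Delta$ the increase in that value. Let $S$ be the length travelled from the start of block $i-1$ to the start of this iteration.

By (3) and Lemma 4, $|y-v_\beta|\le2dS\max\{|r_j|: j\in G,\ x_j>0\}$, where an empty maximum is zero. Lemma 1 then gives
$$\Delta\ge\gamma\delta\,|y-v_\beta|/(2dS).$$
Also $2dS\ge H^{-2}$ by Lemma 5, so $\Delta\ge\delta/H\ge\delta H^{-3}/(2dS)$. Together these give $\Delta\ge\gamma\delta\varphi(y)/(2dS)$.

Since $\varphi$ has Lipschitz constant $1$ and the logarithm is concave,
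$$\int_y^{y+\Delta}\frac{du}{\varphi(u)}\ \ge\ \ln\Big(1+\frac{\Delta}{\varphi(y)}\Big)\ \ge\ \ln\Big(1+\frac{\gamma\delta}{2dS}\Big)\ \ge\ \frac{\gamma}{2d}\ln\frac{S+\delta}{S}. \tag{4}$$
Over block $i$, the right-hand sides sum to $(\gamma/2d)\ln(1+\lambda_i/\lambda_{i-1})$.

The intervals of integration do not overlap, and they lie in one interval of length $H$. Over such an interval, the integral of $1/\max\{H^{-3},|u-v|\}$ is at most $2+8\ln H\le11\ln H$, for any $v$. Bounding $1/\varphi$ by a sum of $Q$ such functions, we obtain
$$\sum_{i=2}^E\ln(1+\lambda_i/\lambda_{i-1})\le22\,dQ\gamma^{-1}\ln H. \tag{5}$$

On the other hand, $1+a\ge2\sqrt a$. By this and Lemma 5, the left side of (5) is at least
$$(E-1)\ln2+\tfrac12\ln(\lambda_E/\lambda_1)\ \ge\ (E-1)\ln2-\tfrac12\ln(2dH^4)\ \ge\ (E-1)\ln 2-3\ln H .$$
Thus $E-1\le(22\,dQ\gamma^{-1}+3)\log_2H$, and the claim follows. ∎

**Theorem 7.** *Let (LP) be nondegenerate and have an optimal solution. Under either rule for the entering variable:*

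(a) *every method of the class stops within $n(3n^2H^4)^k$ iterations;*

(b) *every method satisfying 3\* stops within $n\,(27n^2Q\gamma^{-1}\log_2H)^k$ iterations.*

*In particular, on rational data the reduced gradient method takes at most $n\cdot O(n^{k+2}L)^k$ iterations, and it runs in polynomial time for each fixed $k$.*

**Proof.** Let $T_\rho$ be the supremum of the number of basis changes in a stretch of rank at most $\rho$. By Lemma 2(c), $T_0=0$.

Suppose that $T_{\rho-1}$ is finite, and let $I$ have rank at most $\rho$. By Lemma 2(b), every substretch with $T_{\rho-1}+1$ basis changes is full. So $I$ can be cut into some number $E$ of blocks, each with $(d+1)(T_{\rho-1}+1)$ basis changes, and a remainder with fewer. Since $d(d+1)\le n^2$, Lemmas 5 and 6 give
$$T_\rho+1\le R\,(T_{\rho-1}+1),$$
with $R=3n^2H^4$ in case (a) and $R=27n^2Q\gamma^{-1}\log_2H$ in case (b).

Hence $T_k+1\le R^k$. Every stretch has rank at most $k$, and so has at most $(d+1)(T_k+1)\le nR^k$ iterations. This proves (a) and (b).

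An iteration of the reduced gradient method replaces $x$ by $x-(x_l/z_l)z$. Here $l$ is a blocking variable, and the direction $z$ can be scaled to have integer entries of $O(L)$ bits. After $t$ iterations, the numbers in $x$ therefore have $O(tL)$ bits. This proves the last assertion. ∎

## 5. Proof of the lower bound

We first describe the idea. On a cone over a hexagon, the reduced gradient method can spiral toward the apex, shrinking by a factor of $3$ at each basis change. We nest $p$ such cones. Each basis change in one cone switches the objective seen by the lower ones, which must then either reset or repeat their whole run.

Fix positive integers $p$ and $K$. Put $\zeta=9^{-K}$ and $\varepsilon=\zeta/C$, where $C$ is a sufficiently large absolute integer constant. All constants hidden in $O(\varepsilon)$ are absolute and independent of $C$.

There are $p$ *levels*, each with nine nonnegative variables. We write those of level $q$ as $x_1,\dots,x_9$, suppressing $q$. Starting from $f_0=g_0=0$, define
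$$f_q=\varepsilon f_{q-1}-\tfrac15(x_2+x_3+x_9),\qquad g_q=\varepsilon g_{q-1}-\tfrac15(x_1+x_7+x_8).$$
Abbreviate $h=x_1-x_2+x_3$ and $\psi=\varepsilon(g_{q-1}-f_{q-1})$. The six equations of level $q$ are
$$\begin{aligned}
x_4&=x_1-2x_2+2x_3+\psi+b_4, & x_7&=54-4x_1+3x_2-2x_3+b_7,\\
x_5&=2x_1-3x_2+2x_3+\psi+b_5, & x_8&=36-h+b_8,\\
x_6&=2x_1-2x_2+x_3+\psi+b_6, & x_9&=5h-x_2-x_3-\zeta+b_9 .
\end{aligned}\tag{6}$$
Let $\mathrm{LP}_q$ be the system formed by levels $1,\dots,q$.

The $6p$ constants $b_i\in[0,\varepsilon]$ serve only to remove degeneracy. Each basic component of a basic solution of some $\mathrm{LP}_q$ is a nonconstant affine function of them, and there are at most $D=6p^22^{9p}$ such functions. Their product cannot vanish on the whole grid $\{0,\varepsilon/D,\dots,\varepsilon\}^{6p}$. We choose a grid point at which it is nonzero. Then every $\mathrm{LP}_q$ is nondegenerate.

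Read the indices of $x_1,\dots,x_6$ modulo $6$. From (6),
$$x_{j-1}-x_j+x_{j+1}=\begin{cases}h+\text{const}&(j\text{ even}),\\ h+\psi+\text{const}&(j\text{ odd}),\end{cases}\tag{7}$$
with constants of size $O(\varepsilon)$. Also,
$$f_q=-h+\varepsilon f_{q-1}+\text{const}. \tag{8}$$

The *top* of $\mathrm{LP}_q$ is the basic solution with $x_2,x_3,x_9$ nonbasic at every level. The *bottom* is the one with $x_1,x_7,x_8$ nonbasic at every level.

**Lemma 8.** *On the feasible region of $\mathrm{LP}_q$, all variables lie in $[0,200]$, and $f_q$ and $g_q$ lie in $[-200,0]$. The top and the bottom are feasible. Every run with objective $f_q$ ends at the top, and every run with objective $g_q$ ends at the bottom, in each case with the corresponding basis.*

**Proof.** By induction, $|\psi|\le200\varepsilon$. Adding two consecutive equations of (7) gives
$$x_j+x_{j+3}=2h+O(\varepsilon). \tag{9}$$
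Thus $-O(\varepsilon)\le h\le36+\varepsilon$. We also have $x_7=54-h-x_1-x_6+O(\varepsilon)$. The stated bounds follow.

At the top, $(x_1,x_4,x_5,x_6)=(1,1,2,2)\zeta/5+O(\varepsilon)$, and $x_7,x_8>0$. At the bottom, $(x_2,\dots,x_6,x_9)=(18,54,72,54,18,108-\zeta)+O(\varepsilon)$. So both points are feasible.

The objective $f_q$ is a combination, with strictly negative coefficients, of the nonbasic variables of the top. Hence the top is its only maximizer, and a run ends there by Theorem 7. At termination, the reduced costs vanish on all positive variables (we give basic variables reduced cost zero). These variables form the basis of the top, so the reduced costs are those of that basis. They are negative on all other variables, which must therefore be nonbasic. The same argument applies to $g_q$. ∎

We now choose the units of measurement. Let $\mu$ be the least nonzero absolute value of a reduced cost, over all $q$, all bases of $\mathrm{LP}_q$, and both objectives $f_q$ and $g_q$. Let $M$ be the least positive integer with
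$$M^2\varepsilon\mu^2\zeta\ge200. \tag{10}$$
The method is applied to the variables $x_j/\kappa_q$, where $\kappa_q=M^{p-q}$ at level $q$.

We continue to describe it in the unscaled variables, regarding $\theta$ as elapsed time. A moving nonbasic variable of level $q$ then has velocity $\kappa_q^2r_j$. Comparisons of values within one level are unaffected by the scaling. Multiplying the objective by a positive number changes only the clock.

**Lemma 9.** *Run the reduced gradient method on $\mathrm{LP}_q$ with objective $f_q$, starting at the bottom with its basis and any list. Under either rule, the run contains $2K+1$ consecutive stages $S_j$, for consecutive values of $j$ modulo $6$. In stage $S_j$ the nonbasic variables of level $q$ are $x_{j-1},x_j,x_{j+1}$, and the stage ends with a basis change. If $q>1$, then during $S_j$ the lower levels perform a complete run on $\mathrm{LP}_{q-1}$, with objective $\varepsilon f_{q-1}$ for even $j$ and $\varepsilon g_{q-1}$ for odd $j$.*

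**Proof.** Rescale time so that moving nonbasic variables of level $q$ have velocity $r_j$. We consider bases that consist of a basis of $\mathrm{LP}_{q-1}$ and all variables of level $q$ outside a triple $N$. A *stage* is a period in which $N$ is constant.

*The lower levels.* If $N$ is $\{1,7,8\}$, $\{1,2,7\}$ or $\{2,3,7\}$, then $h$ is an affine function of the variables of $N$ alone. By (8), up to a constant, $f_q$ is then a linear form in these variables plus $\varepsilon f_{q-1}$. If $N=\{j-1,j,j+1\}$, then (7) and (8) give
$$f_q=-x_{j-1}+x_j-x_{j+1}+\text{const}+\begin{cases}\varepsilon f_{q-1}&(j\text{ even}),\\ \varepsilon g_{q-1}&(j\text{ odd}).\end{cases}$$
In each case the reduced costs in $N$ depend only on $N$. The lower reduced costs are those of $\mathrm{LP}_{q-1}$ for the indicated objective.

The lower equations contain no variable of level $q$. So the variables of $N$ do not move the lower variables, and they are not candidates when a lower variable leaves. Until a variable of level $q$ blocks the move, the lower levels therefore perform a run on $\mathrm{LP}_{q-1}$.

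While that run lasts, $f_{q-1}$ or $g_{q-1}$, as the case may be, increases at rate at least $M^2\varepsilon\mu^2$. By Lemma 8 and (10), the run is over within time $\zeta$. All lower nonbasic variables are then zero, and all lower basic variables are positive.

*Level $q$.* Since $\psi=O(\varepsilon)$, the following values hold up to $O(\varepsilon)$, whatever the lower levels do. Here $\tau$ is the time since the start of the stage. Zero entries are exact.

| Stage | A | B | C |
|---|---|---|---|
| $N$ | $1,7,8$ | $1,2,7$ | $2,3,7$ |
| reduced costs | $0,0,1$ | $1,-\frac12,\frac12$ | $\frac14,-\frac12,\frac14$ |
| $x_1$ | $0$ | $\tau$ | $12+\tau/8$ |
| $x_2$ | $18-2\tau$ | $0$ | $\tau/4$ |
| $x_3$ | $54-3\tau$ | $27-9\tau/4$ | $0$ |
| $x_4$ | $72-2\tau$ | $54-7\tau/2$ | $12-3\tau/8$ |
| $x_5$ | $54$ | $54-5\tau/2$ | $24-\tau/2$ |
| $x_6$ | $18+\tau$ | $27-\tau/4$ | $24-\tau/4$ |
| $x_7$ | $0$ | $\tau/2$ | $6+\tau/4$ |
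| $h$ | $36-\tau$ | $27-5\tau/4$ | $12-\tau/8$ |
| duration | $9$ | $12$ | $32$ |
| leaving variable | $x_2$ | $x_3$ | $x_4$ |
| candidates | $x_8$ | $x_1,x_7$ | $x_2,x_7$ |

The variable $x_8=36-h+O(\varepsilon)$ stays positive after stage A. By (9), $x_9\ge h-\zeta-O(\varepsilon)$, so $x_9>0$ as long as $h\ge2\zeta$. Each of the three stages lasts longer than $\zeta$, so no lower variable is a candidate at its end.

The run begins with stages A and B. If $x_7$ enters after B, then $N=\{1,2,3\}$ and $x_1=12+O(\varepsilon)$. Otherwise stage C follows. At its end $x_7$ both precedes $x_2$ in the list and is larger ($14$ against $8$), so it enters under either rule. Then $N=\{2,3,4\}$ and $x_2=8+O(\varepsilon)$.

In both cases we reach a state of the following kind. The triple is $j-1,j,j+1$, in this order in the list, with $x_{j-1}=a$ and $x_j=x_{j+1}=0$. This starts stage $S_j$. The reduced costs are $-1,1,-1$, so
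$$x_{j-1}=a-\tau,\qquad x_j=\tau,\qquad x_{j+1}=0 .$$
By (7) and (9), up to $O(\varepsilon)$,
$$x_{j+2}=a-3\tau,\qquad x_{j+3}=2a-5\tau,\qquad x_{j+4}=2a-4\tau,\qquad h=a-2\tau. \tag{11}$$
The variable $x_7$ does not block. In the stage with $a=12+O(\varepsilon)$ it equals $6+7\tau+O(\varepsilon)$. In all the others $h\le8+O(\varepsilon)$, and so $x_7\ge54-5h-O(\varepsilon)>0$.

Suppose that $a\ge7\zeta$. Then $x_{j+2}$ is the first variable of level $q$ to block, at time $a/3+O(\varepsilon)>2\zeta$, and $h>2\zeta$ until then. The lower levels have finished by that time. Since $x_{j+2}=x_{j-1}-2x_j+2x_{j+1}+O(\varepsilon)$, where the error does not involve the triple, the candidates are $x_{j-1}$ and $x_j$. The former is earlier in the list and about twice as large, so it enters.

Stage $S_{j+1}$ then starts, with $a$ replaced by $a/3+O(\varepsilon)$. The errors contract, so after $i$ such stages $a\ge8\cdot3^{-i}-O(\varepsilon)$. This is at least $7\zeta$ for $0\le i\le2K$. ∎

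**Theorem 10.** *For all positive integers $p$ and $K$, there are a nondegenerate rational linear program with a bounded feasible region and an initial basic feasible solution such that*
$$m=6p,\qquad n=9p,\qquad L=O(p^5K),$$
*and the reduced gradient method makes at least $K^p$ basis changes. This holds under either rule, for every initial list and every way of breaking ties.*

**Proof.** We show that every run on $\mathrm{LP}_q$ from the bottom, with objective $f_q$, makes at least $K^q$ basis changes. For $q=1$ this follows from Lemma 9.

For $q>1$, the stages of Lemma 9 include $K$ disjoint pairs in which an odd stage is followed by an even one. By Lemma 8, the odd stage returns the lower levels to their bottom. In the even stage they make at least $K^{q-1}$ basis changes, by induction. This proves the claim.

It remains to bound $L$. Before scaling, the data have $O(pK)$ bits each, and the coefficients have a common denominator of $O(pK)$ bits. Cramer's rule gives $\log(1/\mu)=O(p^2K)$, and hence $\log M=O(p^2K)$. After scaling, each of the $O(p^2)$ input numbers has $O(p^3K)$ bits. ∎

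**Corollary 11.** *Fix $m$ and $n$ with $k\ge6$. Consider nondegenerate rational programs with an optimal solution and input length at most $L$. Under either rule, the largest number of iterations of the reduced gradient method is $\Omega(L^{\lfloor k/6\rfloor})$ and $O(L^k)$.*

**Proof.** The upper bound is in Theorem 7. For the lower bound, take $p=\lfloor k/6\rfloor$ in Theorem 10. Add $m-6p$ equations, each setting a new basic variable equal to $1$. Add $d-3p$ variables with zero columns, zero costs and initial value zero. The run is unchanged. ∎

## 6. Discussion

The closest earlier result is Theorem 8 of Kallio and Porteus [6], which asserts finiteness only. Huard [4] obtained finiteness of the reduced gradient method under a different rule, and Kallio and Orchard-Hays [5] tested an implementation. We know of no earlier bound, upper or lower, on the growth of the iteration count of these methods with $L$.

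Two ingredients of our proof are quantitative forms of ideas in [6]: the path has bounded length, and the ordering gives preference to variables that have long been nonbasic. Lemmas 2–4 and the logarithmic estimate (4) turn these into a count. Bounds in terms of condition numbers are known for the simplex method from Kitahara and Mizuno [7]. Their argument uses the fact that the iterates are basic solutions.

The nesting in Section 5 follows the principle of Klee and Minty [8] and of the deformed products of Amenta and Ziegler [1]. Fukuda and Kaluzny [3] applied that principle to the criss-cross method, and Bach, Disser, Huiberts and Mosis [2] to the active-set method with nonlinear objectives. Those constructions force visits to many different vertices or bases. Here a level has only nine variables, and its bases are revisited as often as the precision of the data permits. For $K\ge2^9$, the run in Theorem 10 is longer than the total number of bases. For $K=p$, it has $n^{\Omega(n)}$ iterations on input of polynomial length.

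For fixed $k$, linear programs can be solved faster by other means [9]. Theorem 7 is a statement about this method, and it depends on the choice of direction. With $m=2$ and $n=6$, part (a) and Appendix A show that the worst case for the whole class is $2^{\Theta(L)}$, while part (b) gives $O(L^2)$ for the reduced gradient.

Wolfe [11] showed that gradient methods can zigzag to a nonoptimal point when the objective is nonlinear. Appendix B shows that an unrestricted choice of entering variable can do the same on a nondegenerate linear program.

We have not determined the exact degree in Corollary 11. Our upper bounds do not cover degenerate programs.

## Appendix A. An example where a method of the class takes $2^{\Omega(L)}$ iterations

Let $\eta$ be the reciprocal of a large integer. Take nonnegative variables $u_i,v_i$, with $i=1,2,3$ read modulo $3$, and put
$$h_i=u_i+v_i-\eta(u_{i+1}-u_{i-1})-b_i .$$
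The two equations are $h_1=h_2=h_3$, and we maximize $-h$, where $h$ is the common value. Since $3h=\sum_i(u_i+v_i-b_i)$, an optimal solution exists. As in Section 5, we can choose $b_i\in[0,\frac1{10}]$, with $O(1)$ bits each, so that the program is nondegenerate.

Let $W(\alpha,\beta)$ consist of all signed unit vectors satisfying 1\*, and use the chronological rule. Start at $u=0$, $v_i=2+b_i$, with the first list below. We claim that the following cycle can be repeated as long as $h\ge1$.

| Nonbasic list | $s$ | Raised | Leaving | Entering |
|---|---|---|---|---|
| $v_3,u_1,u_3,u_2$ | 3 | $u_1$ | $v_1$ | $v_3$ |
| $u_1,u_3,u_2,v_1$ | 1 | $u_2$ | $v_2$ | $u_1$ |
| $u_3,u_2,v_1,v_2$ | 2 | $u_3$ | $v_3$ | $u_3$ |
| $u_2,v_1,v_2,v_3$ | 2 | $v_1$ | $u_1$ | $u_2$ |
| $v_1,v_2,v_3,u_1$ | 1 | $v_3$ | $u_3$ | $v_1$ |
| $v_2,v_3,u_1,u_3$ | 3 | $v_2$ | $u_2$ | $v_2$ |

At the start of each iteration, every pair $(u_i,v_i)$ has one variable that is zero and nonbasic, while the other equals $h+b_i+O(\eta)$. Both variables of pair $s$ are nonbasic and are held fixed.

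Per unit increase of the raised variable, its partner changes by $-1+O(\eta)$, and the other basic variable changes by $O(\eta)$. In every row, either $u_{s+1}$ rises or $u_{s-1}$ falls. So $h=h_s$ changes by $-\eta+O(\eta^2)$ per unit, and the direction satisfies 1\*.

The partner is the first variable to reach zero. The candidates are the raised variable and the positive variable of pair $s$, both with pivot elements $\pm1+O(\eta)$. The earlier one in the list is the one shown. This verifies the cycle.

Each iteration lowers $h$ by at most $3\eta$, starting from $h=2$. The run therefore has at least $1/(3\eta)$ iterations, while $L=O(\log(1/\eta))$.

## Appendix B. An example where the reduced gradient method does not stop if any candidate may enter

Use indices modulo $6$, and take nonnegative variables $x,y\in\mathbf R^6$. For a small $\lambda>0$ and a fixed $\bar y$ with all components at least $2$, put $s=x+\lambda(y-\bar y)$. Require that $s_{j-1}-s_j+s_{j+1}$ have the same value $h$ for all $j$. This amounts to three independent equations. Maximize $-h=-\frac16\sum_js_j$. An optimal solution exists, and the program is nondegenerate for generic $\bar y$.

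Let $r^j\in\mathbf R^6$ have entries $-1,1,-1$ at $j-1,j,j+1$ and zeros elsewhere. When $x_{j+2},x_{j+3},x_{j+4}$ are basic, the reduced costs are $r^j$ for $x$ and $\lambda r^j$ for $y$.

For a number $\sigma$ near $1/3$, we propose the following run. Iteration $j=0,1,2,\dots$ uses this basis, has step $\theta=\sigma^j$, and starts at
$$x_{j-1}=\sigma^{j-1},\qquad x_j=x_{j+1}=0,\qquad y=\bar y-\lambda\sum_{i\ge j}\sigma^ir^i .$$
The vector $y$ stays positive. After the step, $y$, $x_j$ and $x_{j+1}$ have the values prescribed for iteration $j+1$. Since $s_{j+2}=s_{j-1}-2s_j+2s_{j+1}$, we then also have
$$x_{j+2}=\sigma^j\big(1/\sigma-3+\lambda^2R(\sigma)\big).$$
Here $R$ is a power series with bounded coefficients, independent of $j$ and $\lambda$. For small $\lambda$, the intermediate value theorem gives $\sigma=1/3+O(\lambda^2)$ at which this expression vanishes. Fix this $\sigma$.

During the step, the basic variables are given by (11) with $a=\sigma^{j-1}$, up to errors $O(\lambda^2\sigma^j)$. So $x_{j+2}$ starts positive and reaches zero exactly at the end, while the other two stay positive. The variable $x_{j-1}$ is still positive and is a candidate, and we let it enter. This gives the state prescribed for iteration $j+1$.

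The run is infinite and converges to $(x,y)=(0,\bar y)$, where the objective is $0$. This point is not optimal, since lowering every $y_j$ by $1$ gives a feasible solution with objective $\lambda$.
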